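# Online MoreauGrad: Dimension-Free Robust Interpretation of Every Lipschitz Network via Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based explanations of neural nets are sensitive to small input perturbations. The MoreauGrad scheme of Zhang and Farnia has a dimension-free robustness guarantee, but it requires a weakly convex score function, which ReLU nets generally do not have. For Lipschitz black boxes, Kornowski and Shamir showed that efficient smoothing loses a factor of about $\sqrt d$ in dimension $d$. In this work, we prove that this loss disappears if the explainer remembers its answers. Our main algorithm makes any $L$-Lipschitz function appear, to an unlimited sequence of adaptive requests, as an $O(L^2/\epsilon)$-weakly convex function within uniform distance $\epsilon$. The order of this constant is optimal, the number of queries is independent of $d$, and every reported slope is an average of true nearby gradients. As a result, an online version of MoreauGrad is robust for every Lipschitz network and can be made sparse or group-sparse. We also give a deterministic filter that makes any bounded interpretation exactly Lipschitz on the answered requests, using one evaluation per request. Finally, we show that memory is necessary, and we determine up to logarithmic factors how many bits a given level of robustness costs.

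## 1 Introduction

A standard way to explain a neural net's prediction is to display the gradient of its score function [2]. Such a saliency map should be *faithful*, in that it reflects the net's gradients near the input. It should also be *robust*, so that nearly identical inputs receive nearly identical maps. The simple gradient fails the second requirement: an attacker can produce two indistinguishable images with very different explanations [3].

Zhang and Farnia [1] proposed MoreauGrad, the gradient of the score's Moreau envelope, and showed that its Lipschitz constant is dimension-free when the score is weakly convex. Even a single negated ReLU violates this hypothesis. For general Lipschitz scores they enforce it by Gaussian smoothing, as in SmoothGrad [4], which brings the dimension back. Dimension-free smooth approximations do exist [6]. However, the oracle lower bound of Kornowski and Shamir [5] says that an efficient black-box smoother is essentially no better than randomized smoothing.

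That lower bound concerns procedures that treat each request separately. An explanation service can keep a log, and so can an optimization algorithm. In this paper, we show that a log can replace the weak convexity hypothesis. We construct a weakly convex surrogate while the requests arrive, keeping it consistent with all earlier answers and with the true gradients of the network.

Our guarantees compare answers given in the same run. No attacker can ever obtain two nearby inputs with distant explanations, but an explanation may depend on the requests that preceded it. Our lower bound shows that this dependence is unavoidable. The contributions are as follows:

- Simulating online, for every Lipschitz function, a weakly convex function with a dimension-free constant of optimal order and faithful slopes (Theorem 1)
- Deriving robust, sparse and group-sparse MoreauGrad interpretations for all Lipschitz networks (Corollaries 1 and 2)
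- Making any bounded interpretation exactly Lipschitz with one evaluation per request (Theorem 2)
- Proving nearly matching bounds on the memory needed to improve on SmoothGrad (Theorem 3 and Proposition 2)

## 2 Related Work

**Robust Interpretation.** Robustness guarantees for Gaussian-smoothed saliency maps appear in [7, 8]. They are dimension-free in terms of the noise level $\sigma$, but the gradients are then sampled at distance about $\sigma\sqrt d$ from the input. We measure robustness against this sampling distance.

**Smoothing of Nonconvex Functions.** The closest work is [5]. It considers 1-Lipschitz functions and a small constant approximation error. Under a translation-invariance assumption, a smoother with bounded output and $Q\ge2$ queries within constant distance has smoothness constant $\Omega(\sqrt{d/\log Q})$. Jordan et al. [9] rule out deterministic dimension-free smoothing and give a white-box smoothing of ReLU nets.

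Dimension-free algorithms are known for the specific task of finding a Goldstein stationary point [10–13]; see [14] for a recent lower bound. They do not provide a surrogate function or stable gradients. Our subroutine Refine adapts the random-segment argument of [11, 12], and we use online gradient descent to select slopes, as in [13].

**Online Reconstruction and Memory.** Repairing a function while answering requests goes back to Ailon et al. [15]. Jha and Raskhodnikova [16] study such filters for the Lipschitz property on discrete domains. Theorem 2 builds on the minimax proof of Kirszbraun's theorem [17], whose algorithmic use is studied in [18]. Repeated Kirszbraun extension alone gives no faithfulness, since it allows the first answer to be repeated forever. Memory lower bounds for convex optimization [19, 20] concern a different task. Our counting step is the standard multi-instance argument for algorithms with advice.

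## 3 Preliminaries

### 3.1 Notation and Definitions

We write $f:\mathbb R^d\to\mathbb R$ for the score of a fixed class and assume only that $f$ is $L$-Lipschitz. Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Pi_C$ is the projection onto a closed convex set $C$. Following Goldstein [10], we define

$$\partial_\delta f(x):=\overline{\operatorname{conv}}\,\{\nabla f(y): y\in B(x,\delta),\ f\text{ is differentiable at }y\}.$$

A user sends *requests* $x_1,x_2,\dots$, and each must be answered before the next arrives. Requests may depend on earlier answers. The explainer makes *queries* to $f$, each returning a value and, where it exists, a gradient. Theorems 1 and 2 assume exact real arithmetic.

### 3.2 Gradient-based Saliency Maps

1. **SmoothGrad** is $\mathbb E[\nabla f(x+Z)]$ with $Z\sim\mathcal N(0,\sigma^2I)$. Its root-mean-square sampling distance is $\delta=\sigma\sqrt d$. For $f(x)=L|x_1|$, its Lipschitz constant is $\sqrt{2d/\pi}\,L/\delta$.

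2. **MoreauGrad** of a function $G$ is $\nabla G^\rho$, where $G^\rho(x)=\min_y\{G(y)+\frac1{2\rho}\|y-x\|^2\}$. We call $G$ $\lambda$-weakly convex if $G+\frac\lambda2\|\cdot\|^2$ is convex. For such $G$ and $\rho=1/(2\lambda)$, we use two standard facts [1, 21]. The map $\nabla G^\rho$ is $2\lambda$-Lipschitz. Moreover, with $w^*=\nabla G^\rho(x)$ and $y^*=x-\rho w^*$,

$$G(y)\ge G(y^*)+\langle w^*,y-y^*\rangle-\tfrac\lambda2\|y-y^*\|^2\quad\text{for all }y.\tag{1}$$

## 4 Online MoreauGrad: A Memory-based Interpretation Framework

### 4.1 Enforcing Weak Convexity Online

Our main theorem replaces the Gaussian smoothing step of [1].

**Theorem 1.** *Let $\epsilon>0$ and $0<\eta\le1$, and set $\lambda=4L^2/\epsilon$ and $\delta=9\epsilon/(\eta L)$. Algorithm 1 answers each request $x_t$ with a value $F_t$ and a slope $g_t$. For every $L$-Lipschitz $f$ and every finite or infinite adaptive sequence of requests, the following hold with probability one.*

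1. *There is a single $\lambda$-weakly convex function $G$ with $\sup|G-f|\le\epsilon$ such that, for all $t$ and $y$,*
$$G(x_t)\le F_t,\qquad G(y)\ge F_t+\langle g_t,y-x_t\rangle-\tfrac\lambda2\|y-x_t\|^2-\tfrac12\eta^2\epsilon .$$
2. *Every slope is faithful: $g_t\in\partial_\delta f(x_t)$.*
3. *Given the past, request $t$ uses $O((1+n_t)\eta^{-14})$ queries in expectation, all in $B(x_t,\delta)$. Here $n_t$ is the number of earlier requests in that ball.*

*Proof.* See Appendix A.1. ∎

Thus the answers are values and subgradients of $G$ up to an error $\eta^2\epsilon/2$, which does not grow with time. Apart from queries, the algorithm only needs vector arithmetic and projections onto convex hulls of stored vectors. We have not optimized the exponent of $\eta$.

Gaussian smoothing with error $\epsilon$ gives $\lambda$ of order $\sqrt d\,L^2/\epsilon$. The constant in Theorem 1 is within a factor 16 of what unlimited computation can achieve. Indeed, for $f(x)=-L|x_1|$, the midpoint inequality for $G$ at $x_1=0,\pm L/\lambda$ forces $\lambda\ge L^2/(4\epsilon)$.

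To describe the algorithm, we replace $f(x)$ by $\frac2\epsilon f(\frac{\epsilon}{2L}x)$, so that $L=1$ and $\epsilon=2$.

**Definition 1.** A *record* at $x$ is a tuple $(F,g,C,R')$ consisting of a value, a slope, a polytope $C\ni g$ spanned by gradients of $f$, and a range $R'\ge0$. Its *model* is

$$m(y):=F+\min_{v\in C}\big\{\langle v,y-x\rangle+\tfrac12\|v-g\|^2\big\}.$$

A model bends like a concave paraboloid, but it only takes slopes in $C$. Later answers within its range must stay approximately above it. When a model does not bend enough to follow $f$, the following subroutine supplies more slopes.

> **Refine$(C,q,z,\pm,\zeta)$.** Repeat the following steps, modifying $C$ in place.
>
> 1. Set $v=\Pi_C(q)$ and $u=q-v$.
> 2. If $\pm\big(f(z\pm u)-f(z)\big)\le\langle v,u\rangle+\zeta$, return $v$.
> 3. Draw $\theta\in[0,1]$ and $\xi\in B(0,\zeta/4)$ uniformly, and replace $C$ by $\operatorname{conv}\big(C\cup\{\nabla f(z\pm\theta u+\xi)\}\big)$.

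> **Algorithm 1: Online Weak Convexification**
>
> **Parameters:** $R=9/\eta$, $\tau=\eta^2/2$, $K=\lceil64/\tau^2\rceil$.
>
> **Memory:** for each $s<t$, a record $(F_s,g_s,C_s,R_s)$ at $x_s$ with model $m_s$, and a finite set $Z_s$.
>
> **Input:** $x=x_t$. A repeated request receives its earlier answer.
>
> 1. **Inherited candidates.** For each $s<t$ with $r:=\|x-x_s\|\le R_s$, compute $v=\text{Refine}(C_s,\ x_s+g_s-x,\ x_s+g_s,\ -,\ \eta r/2)$. Then form the candidate $(m_s(x)-\eta r,\ v,\ C_s,\ R_s-r)$.
> 2. **Fresh candidates.** Let $Y=\{x\}\cup\bigcup\{Z_s:\|x_s-x\|\le R\}$. Let $h_1$ be the gradient at a uniform point of $B(x,1)$, and let $C=\{h_1\}$. For $k=1,\dots,K$:
>    - For each $y\in Y$, compute $v(y)=\text{Refine}(C,\ x+h_k-y,\ y,\ +,\ \tau/2)$.
>    - Set $\Phi_k=\min_{y\in Y}\{f(y)-\langle v(y),y-x\rangle-\frac12\|v(y)-h_k\|^2\}$, and let $v_k=v(y_k)$ for a minimizer $y_k$.
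>    - Set $z_k=x+h_k-v_k$ and $h_{k+1}=h_k+(v_k-h_k)/\sqrt K$.
>
>    With the final $C$, form the candidates $(\Phi_k,h_k,C,R)$ for $k\le K$.
> 3. Store a copy of a candidate with the largest value as record $t$. Store $Z_t=\{z_1,\dots,z_K\}$.
>
> **Output** $(F_t,g_t)$.

The main difficulty is that an attacker could move in small steps and drag old gradients arbitrarily far. In the algorithm, inheriting across a distance $r$ lowers a model by at least $\eta r/2$ relative to $f$, while the fresh candidates keep every answer above $f-1$. Every chain of inheritances therefore covers a bounded total distance.

**Definition 2.** Let $\rho=1/(2\lambda)$ and $N=\lceil16/\eta^2\rceil$. To explain $x$, set $w_1=0$. For $k=1,\dots,N$, send $x-\rho w_k$ to Algorithm 1, receive a slope $g$, and set $w_{k+1}=w_k+\frac2{k+1}(g-w_k)$. The *Online MoreauGrad* is $\mathrm{OMG}(x):=w_{N+1}$. All inputs share one run of Algorithm 1.

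**Corollary 1.** *With probability one, the function $G$ of Theorem 1 satisfies $\sup|G^\rho-f|\le\epsilon$, and all explained inputs $x,x'$ satisfy*

$$\|\mathrm{OMG}(x)-\nabla G^\rho(x)\|\le3\eta L,\qquad \mathrm{OMG}(x)\in\partial_{10\epsilon/(\eta L)}f(x),$$

$$\|\mathrm{OMG}(x)-\mathrm{OMG}(x')\|\le\frac{8L^2}{\epsilon}\|x-x'\|+6\eta L .$$

*Proof.* See Appendix A.2. ∎

Take $L=1$ and $\eta=\epsilon/3$. We obtain value and gradient accuracy $\epsilon$, constant query radius, and smoothness $8/\epsilon$, with a number of queries independent of $d$. Without memory, this combination is excluded by [5].

The corollary also gives a dimension-free reduction from nonsmooth to smooth optimization, which was the question motivating [5]. Gradient descent can be run on $\mathrm{OMG}$ as an inexact gradient of $G^\rho$, and a small output certifies Goldstein stationarity of $f$ itself. By the deterministic lower bound in [9], such a reduction must be randomized.

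### 4.2 Exact Robustness with One Evaluation

If only the saliency map is needed, and no surrogate function, both the additive error and the extra queries can be removed.

**Theorem 2.** *Let $\delta>0$. Suppose that each request $x_t$ comes with an arbitrary base explanation $e_t$ with $\|e_t\|\le L$. The deterministic Algorithm 2 returns vectors $g_t$ with the following properties.*

1. *For all $s,t$, we have $\|g_s-g_t\|\le 4\sqrt2\,\frac L\delta\|x_s-x_t\|$.*
2. *We have $g_t=\sum_{s\le t}\mu_t(s)e_s$ for a probability vector $\mu_t$ with $\sum_s\mu_t(s)\|x_s-x_t\|^2\le\delta^2$.*
3. *If $\|e_s-e_t\|\le\frac{4L}\delta\|x_s-x_t\|$ for all $s,t$, then $g_t=e_t$ for all $t$.*

*Proof.* See Appendix A.3. ∎

> **Algorithm 2: Robust Interpretation Filter** (scaled so that $L=1$ and $\delta=2$)
>
> Let $u_i=x_i-x_t$ for $i<t$. Maximize $\theta$ over probability vectors $(\nu_1,\dots,\nu_{t-1},\theta)$ subject to
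> $$\Big\|\sum_i\nu_iu_i\Big\|+\frac12\sum_i\nu_i\|u_i\|^2\le\theta,\tag{2}$$
> $$\|g-g_i\|^2\le16\big(1-e^{-\|u_i\|^2/2}\big)\ \text{ for all }i<t,\quad\text{where } g=\theta e_t+\sum_i\nu_ig_i.\tag{3}$$
> **Output** $g_t=g$, and store $(x_t,g_t)$.

This is a convex program, and the base explanation can be the simple gradient, SmoothGrad or MoreauGrad. At the same root-mean-square sampling distance, SmoothGrad's factor $\sqrt{2d/\pi}$ becomes $4\sqrt2$. For $224\times224$ color images, these factors are about 310 and 5.7. The order $L/\delta$ is optimal, as the gradients of $L|x_1|$ at $x_1=\pm2\delta$ show.

## 5 Sparse and Group-Sparse Online MoreauGrad

Let $\mathrm{ST}_\alpha$ and $\mathrm{GST}_\alpha$ be the soft-thresholding maps, that is, the proximal maps of $\alpha\|\cdot\|_1$ and of the group norm $\alpha\|\cdot\|_{2,1}$ for disjoint groups.

**Corollary 2.** *Applying $\mathrm{ST}_\alpha$ or $\mathrm{GST}_\alpha$ to the outputs in Corollary 1 or Theorem 2 preserves their robustness bounds. Each entry or group changes by at most $\alpha$, and at most $L^2/\alpha^2$ entries or groups remain nonzero.*

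*Proof.* Proximal maps of convex functions are nonexpansive. Thresholding shrinks each entry or group by at most $\alpha$ and keeps only those of norm greater than $\alpha$. The outputs have norm at most $L$. ∎

The Sparse MoreauGrad of [1] instead places the penalty inside the envelope. It equals $\Delta/\rho$, where $\Delta$ minimizes $f(x+\Delta)+\frac1{2\rho}\|\Delta\|^2+\alpha\|\Delta\|_1$. We threshold afterwards because the Lipschitz bound $1/\rho$ that [1, Corollary 2] asserts for convex scores does not hold in general.

**Proposition 1.** *For $d\ge2$, there is a convex Lipschitz $f$ whose Sparse MoreauGrad has Lipschitz constant at least $\sqrt{d-1}/(2\rho)$.*

*Proof.* Let $n=(1,-\frac12,\dots,-\frac12)$ and $f(y)=2\alpha|\langle n,y\rangle|$. At $x=0$, the minimizer is $\Delta=0$. At $x=\frac{2\rho\alpha}{d-1}(0,1,\dots,1)$, it is $\Delta=(\rho\alpha,0,\dots,0)$. Indeed, $\langle n,x+\Delta\rangle=0$, and the optimality condition $-2\alpha n+\Delta/\rho+\alpha(1,-1,\dots,-1)=0$ holds. The outputs differ by $\alpha$, and the inputs differ by $2\rho\alpha/\sqrt{d-1}$. ∎

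## 6 The Memory Cost of Robust Interpretation

Consider explainers that make at most $Q$ queries per request, at any locations, and carry at most $S$ bits between requests. They have unlimited computation and a free read-only random tape shared by all requests. The next requirement is deliberately weak, as it involves only non-adaptive requests and constant success probability.

**Definition 3.** An explainer is *$(\delta,r,T)$-reliable* if the following hold for every 1-Lipschitz $f$ and every fixed sequence of $T+1$ requests.

- For each $t$, $\operatorname{dist}(g_t,\partial_\delta f(x_t))\le0.1$ with probability at least $0.9$.
- For each pair with $\|x_s-x_t\|\le r$, $\|g_s-g_t\|\le0.1$ with probability at least $0.9$.

**Theorem 3.** *For $d\ge2$, $T\ge1$ and $0<r\le\delta$, every $(\delta,r,T)$-reliable explainer satisfies*

$$\frac{d\,r^2}{512\,\delta^2}\le\frac{2S}{T}+\ln\big(400(Q+1)\big).$$

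*Proof.* See Appendix A.4. ∎

**Proposition 2.** *There is an absolute constant $c>0$ such that, for $T\ge2$ and $0<r\le c\delta/\log T$, a $(\delta,r,T)$-reliable explainer exists with $Q=1$ and*

$$\frac ST=O\Big(\log T+\frac{d\,r^2}{\delta^2}\log^2T\Big).$$

*Proof.* See Appendix A.5. ∎

Without memory, the robustness radius is $O(\delta\sqrt{\log(Q+2)/d})$, which is SmoothGrad's radius up to the logarithm. Beyond this radius, the cost is $dr^2/\delta^2$ bits per request, up to logarithmic factors in the range of Proposition 2.

In particular, $r=\Omega(\delta)$ with $2^{o(d)}$ queries requires $\Omega(d)$ bits per request. Algorithm 2 attains such a radius while storing $2d$ numbers per request. To see this, run it with parameter $\delta/5$ on gradients sampled uniformly from $B(x_t,\delta/10)$. Theorem 2 and Markov's inequality give reliability with $r=\delta/300$ for every $T$.

## 7 Conclusion

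We showed that memory removes both the weak convexity assumption of MoreauGrad and the dimension dependence of efficient smoothing. We also showed that no memoryless black-box method can do so with a subexponential number of queries. Our results are theoretical. Algorithm 2 is simple enough to test empirically, while the query bound of Algorithm 1 is far from practical. It remains open whether the factor $n_t$ in Theorem 1 can be removed, and what the optimal dependence on $\eta$ is.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We take $L=1$ and $\epsilon=2$, so that $\lambda=2$ and $\delta=18/\eta$. We may assume that the requests are distinct. All polytopes lie in the unit ball.

**Step 1: Refine terminates.** Suppose that $0<\zeta\le8$ and that initially $\operatorname{dist}(q,C)\le D$. Suppose the test fails, and let $w$ be the sampled gradient. By Rademacher's and Fubini's theorems, $w$ exists almost surely and

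$$\mathbb E\langle w,u\rangle=\pm\,\mathbb E\big[f(z\pm u+\xi)-f(z+\xi)\big]\ge\langle v,u\rangle+\zeta/2 .$$

With $\gamma=\zeta/8$, the new polytope contains $v+\gamma(w-v)$. Its expected squared distance from $q$ is therefore at most

$$\|u\|^2-\gamma\zeta+4\gamma^2=\|u\|^2-\zeta^2/16.$$

Hence the expected number of failed tests is at most $16D^2/\zeta^2$. Each query lies within distance $\zeta/4$ of the current segment $[z,z\pm u]$.

**Step 2: Invariants.** For a record at $x$, put $p=x+g$ and $a=F+\frac12\|g\|^2$. Expanding squares gives

$$m(y)=a+\min_{v\in C}\big\{\langle v,y-p\rangle+\tfrac12\|v\|^2\big\}=a-\tfrac12\|y-p\|^2+\tfrac12\operatorname{dist}(p-y,C)^2.\tag{4}$$

The minimum is attained at $\Pi_C(p-y)$. Thus $m$ is differentiable and 1-weakly convex, and $\nabla m(y)=\Pi_C(p-y)$ has norm at most 1.

Give each record an *origin* $o$. A fresh candidate at $x$ has origin $x$, and an inherited candidate keeps the origin of its parent. We prove by induction that all stored records satisfy the following.

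- **(I1)** $\|x_s-o_s\|\le R-R_s$, and $C_s$ is spanned by gradients taken in $B(o_s,R+3)$.
- **(I2)** $a_s\le f(p_s)+\frac32-\frac\eta2(R-R_s)$.
- **(I3)** $Z_s\subseteq B(x_s,2)$, and for every $b$ with $\|b\|\le1$, some $z\in Z_s$ satisfies
$$f(z)-\langle b,z-x_s\rangle+\tfrac12\|z-x_s\|^2\le F_s+\tau.$$
- **(I4)** For every stored $j$ with $\|x_j-x_s\|\le R_s$, we have $m_s(x_j)\le F_j+\eta\|x_j-x_s\|+\tau$.

The case $j=s$ of (I4) is automatic, because $m_s(x_s)=F_s$. Enlarging $C_s$ only lowers $m_s$, so it preserves (I4). We first check (I1), (I2), and (I4) against old requests, for every candidate at $x=x_t$.

**Step 3: Inherited candidates.** Let $s$ be the parent, and note that $\zeta=\eta r/2\le9/2$. The segments used by Refine join $x_s+g_s$ to points $x+v$. Both $x_s$ and $x$ lie in $B(o_s,R)$. Hence the queries lie in $B(o_s,R+3)$ and in $B(x,R+3)$. Also $\|x-o_s\|\le R-(R_s-r)$. Thus (I1) holds for the enlarged parent and for the candidate.

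Let $v$ be the output of Refine and $u=p_s-x-v$. We use primes for the candidate, so $p'=p_s-u$. By (4),

$$m_s(x)=a_s-\langle v,u\rangle-\tfrac12\|v\|^2,\qquad\text{and so}\qquad a'=a_s-\langle v,u\rangle-\eta r.$$

The stopping test gives $f(p')\ge f(p_s)-\langle v,u\rangle-\eta r/2$. Therefore $a'-f(p')\le a_s-f(p_s)-\eta r/2$, which proves (I2).

Since $v=\Pi_{C_s}(v+u)$, every $w\in C_s$ satisfies $\langle w,u\rangle\le\langle v,u\rangle$. Consequently, for all $y$,

$$m'(y)=a'+\min_{w\in C_s}\big\{\langle w,y-p_s\rangle+\langle w,u\rangle+\tfrac12\|w\|^2\big\}\le m_s(y)-\eta r.$$

If $j<t$ and $\|x_j-x\|\le R_s-r$, then $\|x_j-x_s\|\le R_s$. Hence

$$m'(x_j)\le F_j+\eta\|x_j-x_s\|-\eta r+\tau\le F_j+\eta\|x_j-x\|+\tau,$$

which is (I4).

**Step 4: Fresh candidates.** The segments used by Refine join points of $Y\subseteq B(x,R+2)$ to points of $B(x,2)$. This gives (I1). Each $h_k$ lies in the current $C$, because the update is a convex combination. Hence $v(x)=h_k$ and $\Phi_k\le f(x)$. It follows that $a\le f(x)+\frac12\le f(p)+\frac32$, which is (I2).

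By the definition of $\Phi_k$, the candidate's model satisfies $m\le f$ on $Y$. Let $j<t$ with $\|x_j-x\|\le R$. Take the point $z\in Z_j\subseteq Y$ given by (I3) for $b=\nabla m(x_j)$. Weak convexity of $m$ gives

$$m(x_j)\le m(z)-\langle b,z-x_j\rangle+\tfrac12\|z-x_j\|^2\le F_j+\tau,$$

which proves (I4).

**Step 5: Selecting the largest value.** For every old $s$ with $\|x-x_s\|\le R_s$, we have $F_t\ge m_s(x)-\eta\|x-x_s\|$. This is (I4) for old records against the new request.

It remains to prove (I3) for $t$. Let $d_k=z_k-x=h_k-v_k$, so that $\|d_k\|\le2$. The stopping test for $y_k$ and the definition of $\Phi_k$ give

$$f(z_k)\le f(y_k)+\langle v_k,z_k-y_k\rangle+\tfrac\tau2=\Phi_k+\langle v_k,d_k\rangle+\tfrac12\|d_k\|^2+\tfrac\tau2 .$$

Since $\Phi_k\le F_t$, every $b$ with $\|b\|\le1$ satisfies

$$f(z_k)-\langle b,d_k\rangle+\tfrac12\|d_k\|^2\le F_t+\tfrac\tau2+\langle h_k-b,d_k\rangle .$$

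The update $h_{k+1}=h_k-d_k/\sqrt K$ implies

$$\langle h_k-b,d_k\rangle=\frac{\sqrt K}2\big(\|h_k-b\|^2-\|h_{k+1}-b\|^2\big)+\frac{\|d_k\|^2}{2\sqrt K}.$$

The average of these terms over $k\le K$ is at most $4/\sqrt K\le\tau/2$. Some $z_k$ therefore satisfies (I3), and the induction is complete.

**Step 6: The surrogate.** Taking $b=0$ in (I3), and using the Lipschitz property and $\tau\le\frac12$, we get

$$F_s\ge f(x_s)-1.\tag{5}$$

Define

$$\ell_s(y):=F_s+\langle g_s,y-x_s\rangle-\tfrac12\|y-x_s\|^2=a_s-\tfrac12\|y-p_s\|^2.$$

Then $\ell_s\le m_s$ by (4). By (I2) and the Lipschitz property,

$$\ell_s(y)\le f(y)+2-\tfrac\eta2(R-R_s)\quad\text{for all }y.\tag{6}$$

Setting $y=x_s$ and using (5) gives $R-R_s\le6/\eta$, so $R_s\ge3/\eta$.

Now take any $s,j$, and let $r=\|x_j-x_s\|$. If $r\le R_s$, then (I4) gives $\ell_s(x_j)\le F_j+\eta r+\tau$. If $r>R_s$, then (5) and (6) give $\ell_s(x_j)\le F_j+3\le F_j+\eta r$. Since $\eta r+\tau\le\frac12r^2+\eta^2$, in both cases

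$$\ell_s(x_j)-\tfrac12\|x_j-x_s\|^2-\eta^2\le F_j.\tag{7}$$

Let $H(y)=\sup_z\{f(z)-\|z-y\|^2\}-\frac54$, so that $f-\frac54\le H\le f-1$. Define

$$G(y):=\max\Big\{H(y),\ \sup_s\big[\ell_s(y)-\tfrac12\|y-x_s\|^2-\eta^2\big]\Big\}.$$

The function $G+\|\cdot\|^2$ is a supremum of affine functions, so $G$ is 2-weakly convex. By (6), $f-\frac54\le G\le f+2$. By (5) and (7), $G(x_t)\le F_t$. The lower bound on $G(y)$ in Part 1 holds by definition. This proves Part 1.

By (I1), the gradients spanning $C_t$ are taken within distance $6/\eta+R+3\le18/\eta$ of $x_t$. This proves Part 2.

For Part 3, Steps 3 and 4 place all queries in $B(x_t,R+3)$. An inherited call has $\operatorname{dist}(q,C_s)\le\|q-g_s\|=r$ and $\zeta=\eta r/2$, so by Step 1 it costs $O(\eta^{-2})$ queries in expectation. A fresh call has $\operatorname{dist}(q,C)\le\|q-h_k\|\le R+2$ and $\zeta=\eta^2/4$, so it costs $O(\eta^{-6})$. There are at most $n_t$ inherited calls and $K(1+n_tK)$ fresh calls, and $K=O(\eta^{-4})$. ∎

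### A.2 Proof of Corollary 1

We keep the normalization, so $\rho=\frac14$. Then $f-\frac54-\frac18\le G^\rho\le G\le f+2$.

Fix an explained input $x$. Let $w^*=\nabla G^\rho(x)$, $y^*=x-w^*/4$, $y_k=x-w_k/4$ and $E_k=\|w_k-w^*\|^2$. Let $g$ be the slope returned at $y_k$. Adding (1) at $y=y_k$ to Part 1 of Theorem 1 at $y=y^*$ gives

$$\langle g-w^*,y^*-y_k\rangle\le2\|y^*-y_k\|^2+\eta^2.$$

Since $y^*-y_k=(w_k-w^*)/4$, this yields $\langle g-w_k,w_k-w^*\rangle\le-\frac12E_k+4\eta^2$. With $\gamma=\frac2{k+1}$ and $\|g-w_k\|\le2$, we obtain

$$E_{k+1}\le(1-\gamma)E_k+8\gamma\eta^2+4\gamma^2.$$

Hence $k(k+1)E_{k+1}\le(k-1)kE_k+16k\eta^2+16$. Summing over $k\le N$ gives $E_{N+1}\le8\eta^2+16/(N+1)\le9\eta^2$. The robustness bound follows because $\nabla G^\rho$ is $2\lambda$-Lipschitz.

The first step has $\gamma=1$, so $w_{N+1}$ is a convex combination of slopes returned within distance $\frac14$ of $x$. By Part 2 of Theorem 1, it lies in $\partial_{20/\eta}f(x)$. Undoing the normalization completes the proof. ∎

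### A.3 Proof of Theorem 2

We take $L=1$ and $\delta=2$ and argue by induction on $t$. For $t=1$, the output is $e_1$.

**Feasibility.** Let $\psi(u)=e^{-\|u\|^2/2}\big(u^{\otimes n}/\sqrt{n!}\big)_{n\ge0}$ be the Gaussian feature map, so that

$$\|\psi(u)-\psi(u')\|^2=2\big(1-e^{-\|u-u'\|^2/2}\big).$$

Write $\psi_i=\psi(u_i)$. Constraint (3) reads $\|g-g_i\|^2\le8\|\psi(0)-\psi_i\|^2$. By induction, $\|g_i-g_j\|^2\le8\|\psi_i-\psi_j\|^2$ for all $i,j<t$.

The probability vectors satisfying (2) form a nonempty compact convex set. By the minimax theorem, it suffices to find, for each probability vector $\pi$ on $\{1,\dots,t-1\}$, a point of this set with

$$\sum_i\pi_i\big(\|g-g_i\|^2-8\|\psi(0)-\psi_i\|^2\big)\le0.$$

Let $\bar g$ and $\bar\psi$ denote the $\pi$-averages. The left side equals

$$\|g-\bar g\|^2-8\|\psi(0)-\bar\psi\|^2+\frac12\sum_{i,j}\pi_i\pi_j\big(\|g_i-g_j\|^2-8\|\psi_i-\psi_j\|^2\big),$$

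and the last sum is nonpositive. Put

$$k_i=e^{-\|u_i\|^2/2},\qquad A=1-\sum_i\pi_ik_i,\qquad B=\Big\|\sum_i\pi_ik_iu_i\Big\|.$$

The components $n=0,1$ of $\psi$ show that $\|\psi(0)-\bar\psi\|^2\ge A^2+B^2$. Choose the probability vector

$$\nu_i=\frac{\pi_ik_i}{1+B},\qquad\theta=\frac{A+B}{1+B}.$$

The inequality $se^{-s}\le1-e^{-s}$ gives $\frac12\sum_i\pi_ik_i\|u_i\|^2\le A$, so (2) holds. Moreover, $g-\bar g=\sum_i(\pi_i-\nu_i)(e_t-g_i)$, where the coefficients are nonnegative and sum to $\theta$. Hence

$$\|g-\bar g\|^2\le4\theta^2\le8(A^2+B^2).$$

This proves feasibility. Constraint (3) then gives $\|g_t-g_i\|^2\le8\|u_i\|^2$, which is Part 1.

**Locality.** Let $\mu_t$ be $\sum_i\nu_i\mu_i$ plus a mass $\theta$ at $t$. Then $g_t=\sum_s\mu_t(s)e_s$. We claim that

$$\sum_s\mu_t(s)\|x_s-c\|^2\le2\|x_t-c\|^2+4\quad\text{for all }c\in\mathbb R^d.$$

Write $z=x_t-c$, $M=\sum_i\nu_iu_i$ and $V=\sum_i\nu_i\|u_i\|^2$. By induction, the left side is at most

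$$\theta\|z\|^2+\sum_i\nu_i\big(2\|z+u_i\|^2+4\big)=2\|z\|^2+4+\big[4\langle z,M\rangle-\theta\|z\|^2+2V-4\theta\big].$$

Since $\|M\|\le\theta$, we have $4\langle z,M\rangle\le\|M\|(\|z\|^2+4)\le\theta\|z\|^2+4\|M\|$. The bracket is thus at most $4\|M\|+2V-4\theta$, which is nonpositive by (2). Taking $c=x_t$ proves Part 2.

Finally, $4\min\{r^2,1\}\le16(1-e^{-r^2/2})$ for all $r$. Under the hypothesis of Part 3, $\theta=1$ is therefore feasible at every step. ∎

### A.4 Proof of Theorem 3

We use the cap bound $\Pr[\langle b,z\rangle\ge s\|z\|]\le e^{-ns^2/2}$ for a uniform unit vector $b\in\mathbb R^n$, a fixed $z\neq0$ and $s\ge0$ [22, Lemma 2.2]. Put $\kappa=4\exp(-dr^2/(512\delta^2))$. If $(Q+1)\kappa>0.01$, the theorem holds, so assume otherwise.

**The hard function.** As in [5], we hide slopes along random directions. Take $T$ cubes at mutual distance greater than $8\delta$. Their side length will tend to infinity, and $o(1)$ refers to this limit. Independently for each $i$, draw $c_i$ uniformly from cube $i$ and a uniform orthonormal pair $(a_i,b_i)$. Set $x_i=c_i-rb_i$ and

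$$\omega_i(y)=\big(\langle b_i,y-c_i\rangle+\tfrac r2\big)_+,\qquad f_i(y)=\tfrac12\operatorname{clip}\Big(\mathrm{ST}_{\omega_i(y)}\big(\langle a_i,y-c_i\rangle\big),\ (3\delta-\|y-x_i\|)_+\Big).$$

Here $\operatorname{clip}(s,h)$ is the median of $-h,s,h$. Soft-thresholding is 1-Lipschitz in its argument and in its threshold, so $f_i$ is 1-Lipschitz. The functions $f_i$ are supported in the disjoint balls $B(c_i,4\delta)$, so $f=\sum_if_i$ is also 1-Lipschitz.

Let $f_i^0$ be defined like $f_i$, with $\omega_i$ replaced by zero. We use three facts.

- **(a)** Since $a_i\perp b_i$, the function $f_i^0$ depends only on $(x_i,a_i)$. Its gradient is $a_i/2$ throughout $B(x_i,\delta)$.
- **(b)** The functions $f_i$ and $f_i^0$ agree near every point outside $H_i=\{y\in B(x_i,3\delta):\langle b_i,y-x_i\rangle\ge r/2\}$.
- **(c)** Say that $y$ *opens* $i$ if $y\in B(c_i,4\delta)$ and $\max\{|\langle a_i,y-c_i\rangle|,|\langle b_i,y-c_i\rangle|\}\ge r/4$. The function $f_i$ vanishes near every point that does not open $i$. Given $c_i$, a fixed point opens $i$ with probability at most $\kappa$.

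**The first $T$ answers reveal the directions $a_i$.** Send the requests $x_1,\dots,x_T$. Fix $i$, and consider the run in which $f_i$ is replaced by $f_i^0$. By (a) and reliability, its $i$-th answer is within $0.1$ of $a_i/2$ with probability at least $0.9$.

Up to total variation $o(1)$, the point $x_i$ is uniform in its cube and independent of $(a_i,b_i)$. Under this law, the queries for the first $i-1$ requests miss $B(x_i,3\delta)$ with probability $1-o(1)$, since they do not depend on $x_i$ until they hit that ball. Also, given $a_i$, the modified run is independent of $b_i$. Each of the $Q$ queries for request $i$ therefore lies in $H_i$ with probability at most $\exp(-(d-1)r^2/(72\delta^2))\le\kappa$.

By (b), the modified and true runs agree through request $i$ unless a query hits $H_i$. In the true run, we thus have $\|g_i-a_i/2\|\le0.1$ with probability at least $0.89-o(1)$.

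**The explainer must recover these directions.** Let $g_i'$ be the answer obtained when request $T+1$ is $c_i$. Since $\|c_i-x_i\|=r$, reliability gives $\|g_i'-a_i/2\|\le0.2$ with probability at least $3/4$, once the cubes are large enough. In that event, $c_i+\delta g_i'$ opens $i$.

Run all $T$ continuations from the same memory state, and count each point $c_i+\delta g_i'$ as an extra query. This procedure makes at most $N=T(Q+1)$ queries. By Markov's inequality, it opens at least $n=\lceil T/2\rceil$ distinct indices with probability at least $1/2$.

**Counting.** Condition on the tape and on all the $c_i$. Run the same procedure from a *fixed* memory string. Fix also a set $J$ of $n$ query times, and consider the event that the first $n$ openings of new indices occur exactly at these times.

We simulate the procedure while keeping the pairs $(a_i,b_i)$ hidden. At a time in $J$, we reveal the pair whose ball contains the query, and we abort if there is no such unrevealed pair. All queries are answered as if the unrevealed $f_i$ were zero. By (c), this simulation agrees with the true procedure on the event under consideration. At each time in $J$, the query is independent of the pair about to be revealed. The event therefore has probability at most $\kappa^n$.

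A union bound over $J$ and over memory strings gives

$$\frac12\le2^S\binom Nn\kappa^n\le2^S\big(2e(Q+1)\kappa\big)^{T/2},$$

where we used $2e(Q+1)\kappa<1$. Taking logarithms,

$$\frac{dr^2}{512\delta^2}\le\frac{2(S+1)\ln2}{T}+\ln\big(8e(Q+1)\big)\le\frac{2S}T+\ln\big(400(Q+1)\big).\qquad∎$$

### A.5 Proof of Proposition 2

We combine locality-sensitive hashing with random binning, as in source coding with side information. Let $h=\delta/2$. Choose $m=O(\log T)$ with $(T+1)^2\,0.7^m\le0.01$, and let $\omega=100mr$. For small enough $c$, we have $\omega\le h$.

Using standard Gaussian vectors $\gamma_l$ and uniform $\theta_l\in[0,1]$ from the tape, define the *cell* of $x$ as $\big(\lfloor\langle\gamma_l,x\rangle/\omega+\theta_l\rfloor\big)_{l\le m}$. Two points at distance at most $r$ have different cells with probability at most $mr/\omega=0.01$. Two points at distance more than $\omega$ share a cell with probability at most $0.7^m$. So, with probability at least $0.99$, all requests that share a cell are within distance $\omega$ of each other. Give the cells random names of $O(\log T)$ bits, so that the visited cells have distinct names with probability at least $0.99$.

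The tape also holds an independent homogeneous Poisson process with an average of 5 points per ball of radius $h$. Each point carries an independent uniform $k$-bit label. The explainer acts as follows.

- If the cell name of a request $x$ is not stored, it picks a uniform Poisson point $y$ in $B(x,h)$. It stores the cell name and the label of $y$, and answers $\nabla f(y)$.
- If the cell name of a request $x'$ is stored, it looks for a unique Poisson point with the stored label in $B(x',h')$, where $h'^2=h^2(1+10/d)+11\omega^2$. It answers the gradient at that point.

In either case, it answers zero if the required point does not exist.

Condition on cells and names with the properties above. The point $y$ exists with probability at least $0.99$, and it is then uniform in $B(x,h)$. For a later request $x'$ in the same cell, Chebyshev's inequality gives, with probability at least $0.99$,

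$$2|\langle y-x,x-x'\rangle|\le20h\omega/\sqrt d\le10(h^2/d+\omega^2).$$

In that event, $y\in B(x',h')$. The expected number of Poisson points in this ball is

$$5(h'/h)^d\le5\exp\big(5+6d\omega^2/h^2\big).$$

Hence some $k=O(1+d\omega^2/h^2)$ makes the probability of a second point with the same label at most $0.01$.

For any single request, or any pair at distance at most $r$, these failure probabilities sum to less than $0.1$. When no failure occurs, the requests concerned all receive $\nabla f(y)$ for one point $y$ within distance $h+\omega\le\delta$ of each of them. The explainer is therefore reliable, and it stores $O(\log T+k)$ bits per request. ∎
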